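# A Second-Moment Threshold for Policy Learning with $\mu$-Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Realizable policy learning with $\mu$-resets takes $\exp(\Theta(\sqrt H))$ trajectories when every transition has a uniformly bounded density with respect to the reset distribution [Li26]. We ask how much of this uniformity is needed. If the density is controlled only on average, there is a sharp threshold at the second moment. A bound on any superquadratic moment still gives $\exp(\Theta(\sqrt H))$, while a bound on the second moment gives $\exp(\Theta(H))$. For mixed $L^q(L^p)$ norms, the transition occurs on the line $1/p+1/q=1$, and we determine the rate at every distance from it. If the control is uniform over source states, no density is needed: constant overlap in total variation already gives $\exp(\Theta(\sqrt H))$. One new algorithm attains all of these rates. Our lower bounds apply to randomized, improper learners.

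## 1 Introduction

The following protocol for reinforcement learning (RL) goes back to Kakade and Langford [KL02].

**Definition 1 ($\mu$-Resets).** In each round, the learner selects a layer $h$, is placed at a state drawn from a distribution $\mu_h$, and acts until the episode ends. The distribution $\mu_1$ is the initial state distribution.

Given a policy class $\Pi$, the goal is to find a near-optimal policy from few trajectories. Conservative Policy Iteration [KL02] and PSDP [BKSN03] need only polynomially many when $\mu$ has good coverage and $\Pi$ is closed under policy improvement. For an arbitrary class, $\exp(\Omega(H))$ trajectories are necessary [KLS25].

*Notation.* The MDP has finite layers $\mathcal X_1,\dots,\mathcal X_H$, $A$ actions, and transition function $P$. Rewards are nonnegative and sum to at most one along every trajectory. The class $\Pi$ is a finite set of deterministic Markov policies. It is always assumed *realizable*: it contains a policy $\pi^\star$ that is optimal from every state, with value function $V^\star$. We write $\mathbb E_h^\pi$ and $\mathbb P_h^\pi$ for the process that draws $x_h\sim\mu_h$ and follows $\pi$. For $x\in\mathcal X_h$, the *pushforward ratio* is
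$$w(x,a,x')=\frac{P(x'\mid x,a)}{\mu_{h+1}(x')},$$
with $0/0=0$ and $c/0=\infty$ for $c>0$. We call $x$ the source and $x'$ the target.

Li [Li26] showed that the realizable case depends on the kind of coverage assumed. Suppose $\mu$ dominates the occupancy of every policy up to a constant $C_{\mathsf{all}}$. Then the sample complexity is still $\exp(\Omega(H))$. If instead the pushforward coefficient $C_{\mathsf{push}}=\max w$ [Mun03, XJ21] is constant, it is $\exp(\Theta(\sqrt H))$, and an algorithm called BlockPSDP attains this rate.

The coefficient $C_{\mathsf{push}}$ takes two maxima, one over sources and one over targets. A single rare transition can make it infinite. *Which of the two maxima is responsible for the $\sqrt H$, and how far can each be relaxed?*

**Our results.** We consider two relaxations. The first replaces maxima by averages.

**Definition 2 (Average pushforward coefficients).** For a locally bounded $f:[0,\infty)\to[0,\infty)$ and $p,q\in[1,\infty]$, let
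$$C_f=\max_{h,\pi}\ \mathbb E_{x\sim\mu_h,\,x'\sim\mu_{h+1}}\,f\big(w(x,\pi(x),x')\big),$$
$$C_{p,q}=\max_{h,\pi}\ \Big\|\,x\mapsto\|w(x,\pi(x),\cdot)\|_{L^p(\mu_{h+1})}\Big\|_{L^q(\mu_h)}.$$
The maxima range over $h<H$ and all deterministic Markov policies. Both coefficients are infinite if $w$ takes the value $\infty$.

For convex $f$ with $f(1)=0$, the coefficient $C_f$ is the average $f$-divergence between a transition and the next reset distribution. When $\mu$ has full support, $C_{\infty,\infty}=C_{\mathsf{push}}$.

The second relaxation keeps the worst case over sources and drops the density altogether.

**Definition 3 (Overlap).** The resets have overlap $\beta$ if $\mathrm{TV}(P(\cdot\mid x,a),\mu_{h+1})\le1-\beta$ for all $h<H$, $x\in\mathcal X_h$ and $a$.

For a coverage condition, let $\mathsf N(\text{condition})$ be the minimax number of trajectories needed to find a $1/8$-optimal policy with probability $2/3$. The worst case is over realizable instances that satisfy the condition and have $A=2$ and $|\Pi|\le2^H$. The learner knows $\mu$, may randomize, and may return any policy. Theorems 1–3, collected in Table 1, hold for all sufficiently large $H$.

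| Coverage assumption | $\log\mathsf N$ | Reference |
|---|---|---|
| $C_{\mathsf{all}}$ bounded | $\Theta(H)$ | [Li26] |
| $C_{\mathsf{push}}$ bounded | $\Theta(\sqrt H)$ | [Li26] |
| $C_f$ bounded, $f(t)/t^2\to\infty$ | $\Theta(\sqrt H)$ | Thm. 1 |
| $C_f$ bounded, $f(t)=O(t^2)$ | $\Theta(H)$ | Thm. 1 |
| $C_{p,q}$ bounded, $\Delta>0$ | $\Theta(\min\{H,\sqrt{H/\Delta}\})$ | Thm. 2 |
| $C_{p,q}$ bounded, $\Delta\le0$ | $\Theta(H)$ | Thm. 2 |
| Overlap $\beta\le1/8$ | $\Theta(\min\{H,\sqrt{H\log(1/\beta)/\beta}\})$ | Thm. 3 |

*Table 1: Realizable policy learning with $\mu$-resets. Here $\Delta=1-1/p-1/q$, and "bounded" means bounded by a sufficiently large constant.*

**Theorem 1 (Threshold for $C_f$).** *Fix $f$ and any constant $C$ that is sufficiently large in terms of $f$.*

1. *If $f(t)/t^2\to\infty$ as $t\to\infty$, then $\mathsf N(C_f\le C)=\exp(\Theta(\sqrt H))$.*
2. *If $f(t)=O(t^2)$ as $t\to\infty$, then $\mathsf N(C_f\le C)=\exp(\Theta(H))$.*

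So neither maximum is necessary. A bound on the mean of $w^2\log\log(3+w)$ gives the same horizon dependence as a bound on $\max w$. A bound on the average $\chi^2$ or KL divergence gives the same dependence as no assumption at all. The next theorem separates the roles of sources and targets.

**Theorem 2 (Rate for $C_{p,q}$).** *Let $C\ge68$, $p,q\in[1,\infty]$ and $\Delta=1-1/p-1/q$. With implied constants depending only on $C$,*
$$\log\mathsf N(C_{p,q}\le C)=\Theta\left(\sqrt{\frac{H}{\max\{\Delta,1/H\}}}\right).$$

**Theorem 3 (Rate for overlap).** *For $\beta\in(0,1/8]$, with absolute implied constants,*
$$\log\mathsf N(\text{overlap }\beta)=\Theta\left(\min\left\{H,\sqrt{\frac{H\log(1/\beta)}{\beta}}\right\}\right).$$

For example, suppose that only 1% of every transition overlaps the reset distribution, and the other 99% lands outside its support. Then even the concentrability of $\pi^\star$ is infinite, yet $\exp(O(\sqrt H))$ trajectories suffice. In the other direction, all our lower bounds remain true if one also assumes $C_{\mathsf{all}}\le4$.

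The upper bounds follow from Theorem 5 in Section 2, which allows arbitrary $A$, $\Pi$, accuracy and confidence. We claim tightness only for binary actions and constant accuracy, and only up to constant factors in the exponent.

A new algorithm is needed, because BlockPSDP misses the $\sqrt H$ rate under every finite moment bound.

**Proposition 4 (Lower bound for BlockPSDP).** *Fix $p\in(1,\infty)$. There are $c,C>0$ such that the following holds for large $H$. Run BlockPSDP with any block length dividing $H$, with $n\le\exp(cH/\log H)$ samples per block, and with ties broken by a fixed order on $\Pi$. On some realizable instance with $A=|\Pi|=2$, $C_{p,\infty}\le C$ and optimal value $1$, it returns a policy of value $0$ with probability at least $0.9$.*

**An example.** Stable systems with Gaussian noise lie on the favorable side of the threshold. Let $x_{h+1}\sim\mathcal N(\Phi(x_h,a_h),(1-\gamma^2)I)$ in a fixed dimension, where $\|\Phi(x,a)\|\le\gamma\|x\|+b$ and $0<\gamma<1$. Take $\mu_h=\mathcal N(0,I)$. If $\Phi$ is unbounded, then $C_{\mathsf{push}}=\infty$. However, a Gaussian integral gives
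$$\mathbb E_{x'\sim\mu_{h+1}}\,w(x,a,x')^p\ \propto\ \exp\left(\frac{p(p-1)\|\Phi(x,a)\|^2}{2+2(p-1)\gamma^2}\right),$$
so $C_{p,p}<\infty$ for every $p<1+1/\gamma$. This range includes some $p>2$. The proofs in Section 2 apply unchanged to densities, so $\exp(O(\sqrt H))$ trajectories suffice.

**Origins of the techniques.** Working backward over blocks is the idea of BlockPSDP [Li26], and the estimator is trajectory importance sampling [KMN99]. Our selection rule is a form of minimax regret optimization [AZ22]. Treating well-covered transitions as restarts is inspired by regeneration for Markov chains [Num84] and by tail-norm conditions for Markov operators [Wu00, Wan14]. Second moments of multi-step density ratios appear in the error analysis of approximate dynamic programming [FMS10], whose bounds involve the approximation error of each iteration.

Our lower bounds build on the real/decoy recursion of [Li26] and the random decoders of [SDM+21, KLS25]. We add reset masses that shrink gradually and a final lock that leaks.

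**Statement of AI Use.** The results and the text were produced by Claude, an AI model.

## 2 Upper Bound under Short Uncovered Streaks

All three upper bounds rest on one property: poorly covered transitions may be common, but long runs of them are rare.

**Definition 4 (Short streaks).** Let $T\ge1$ and $\lambda>0$. A transition $(x,a,x')$ is *covered* if $w(x,a,x')\le T$. The resets have *$(T,\lambda)$-short streaks* if, for every deterministic Markov policy $\pi$ and all $h+\ell\le H$,
$$\mathbb P_h^\pi(\text{the first $\ell$ transitions are all uncovered})\le e^{-\lambda\ell}.$$

Throughout this section, $B=2T(1+1/\lambda)$ and $\Gamma=2B^2$.

**Theorem 5 (Upper bound for short streaks).** *Suppose $\Pi$ is realizable and the resets have $(T,\lambda)$-short streaks. For $\varepsilon,\delta\in(0,1)$, Algorithm 1 with suitable parameters returns an $\varepsilon$-optimal policy with probability at least $1-\delta$, using*
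$$O\left(\exp\left((4\log A+\lambda)\sqrt{\frac{H\log\Gamma}{\lambda}}\right)\cdot HA^2\left(\frac{2\Gamma}{\varepsilon}\right)^{2+8\log A/\lambda}\log\frac{2H|\Pi|}{\delta}\right)$$
*trajectories.*

We first check that our coverage assumptions give short streaks. This is where the second moment enters.

**Lemma 1 (Sufficient conditions).** *The resets have $(T,\lambda)$-short streaks in each of the following cases.*

- *(a) $C_f\le C$, and $f(t)\ge Ce^{2\lambda}t^2$ for all $t>T$.*
- *(b) $C_{p,q}\le C$, $\Delta=1-1/p-1/q>0$, and $T=(Ce^\lambda)^{1/\Delta}$.*
- *(c) The overlap is $\beta$, $T=2/\beta$, and $\lambda=\beta/2$.*

*Proof.* Fix $\pi$. For (a) and (b), let $U_h(x,x')$ be the value of $w\,\mathbf 1\{w>T\}$ at $(x,\pi(x),x')$. It acts on functions by $(U_h\psi)(x)=\mathbb E_{x'\sim\mu_{h+1}}[U_h(x,x')\psi(x')]$. The streak probability equals
$$\mathbb E_{\mu_h}[U_h\cdots U_{h+\ell-1}\mathbf 1].$$
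Write $\|\cdot\|_{p,q}$ for the mixed norm in Definition 2. If $1/p_0+1/q_0=1$, Hölder's inequality gives the classical Hille–Tamarkin bound
$$\|U_h\psi\|_{L^{q_0}(\mu_h)}\le\|U_h\|_{p_0,q_0}\,\|\psi\|_{L^{q_0}(\mu_{h+1})}.$$
It therefore suffices to find one conjugate pair with $\|U_h\|_{p_0,q_0}\le e^{-\lambda}$ for all $h$.

For (a), take $p_0=q_0=2$ and use $U_h^2\le f(w)/(Ce^{2\lambda})$.

For (b), let $\alpha=1-\Delta$. If $\alpha=0$, then $U_h=0$ almost everywhere. Otherwise $(\alpha p,\alpha q)$ is a conjugate pair, and $U_h\le T^{1-1/\alpha}w^{1/\alpha}$. Hence
$$\|U_h\|_{\alpha p,\alpha q}\le\big(T^{-\Delta}C\big)^{1/\alpha}=e^{-\lambda/\alpha}\le e^{-\lambda}.$$

For (c), fix $(x,a)$ and let $S$ be the set of uncovered targets. Then $\mu_{h+1}(S)\le1/T=\beta/2$. Overlap gives $P(S\mid x,a)\le\mu_{h+1}(S)+1-\beta\le e^{-\beta/2}$. Multiplying over $\ell$ steps finishes the proof. ∎

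**Algorithm.** Fix a block length $L$ and let $K=\lceil H/L\rceil$. Put $t_k=1+(k-1)L$ for $k\le K$, and $t_{K+1}=H+1$. Block $k$ consists of layers $t_k,\dots,t_{k+1}-1$. Its *window* is
$$W_k=\{j\ge1:\ t_k-L<j\le t_k\}.$$

BlockPSDP trains block $k$ from $\mu_{t_k}$ alone, so it can overlook errors on states that are rare under this distribution. Our algorithm resets at every layer of the window and rolls in with every candidate $\rho\in\Pi$. It then selects a policy to which each candidate could hand over control at layer $t_k$ with little loss.

> **Algorithm 1: WindowPSDP**
>
> **Input:** class $\Pi$, block length $L$, sample size $n$.
>
> For $k=K,\dots,1$:
>
> 1. For each $j\in W_k$, collect $n$ trajectories. Each starts from $\mu_j$, takes uniform actions through layer $t_{k+1}-1$, and then follows the already constructed part of $\widehat\pi$.
> 2. For $j\in W_k$ and $\rho,\pi\in\Pi$, let $\widehat F_k(j,\rho,\pi)$ be the average over these $n$ trajectories of
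> $$A^{t_{k+1}-j}\prod_{j\le h<t_k}\mathbf 1\{a_h=\rho(x_h)\}\prod_{t_k\le h<t_{k+1}}\mathbf 1\{a_h=\pi(x_h)\}\ \sum_{h\ge t_k}r_h.$$
> 3. On block $k$, let $\widehat\pi$ agree with
> $$\pi^{(k)}\in\arg\min_{\pi\in\Pi}\ \max_{j\in W_k,\ \rho\in\Pi}\big[\widehat F_k(j,\rho,\rho)-\widehat F_k(j,\rho,\pi)\big].$$
>
> **Return** $\widehat\pi$.

The windows are disjoint, so at most $Hn$ trajectories are collected.

**Proof of Theorem 5.** We first show that the resets in a window, taken together, control any trajectory that started earlier. We then bound the estimation error and propagate it through the blocks.

**Lemma 2 (Window transfer).** *Assume $(T,\lambda)$-short streaks. Let $h\le t\le H-L$, let $\pi$ be a deterministic Markov policy, and let $G:\mathcal X_{t+L}\to[0,1]$. Then*
$$\mathbb E_h^\pi\,G(x_{t+L})\le B^2\max_{t<j\le t+L}\mathbb E_j^\pi\,G(x_{t+L})+\frac B2e^{-\lambda L/4}.$$

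*Proof.* Call a layer $j>h$ covered if the transition into it is covered, and declare layer $h$ covered. Let $E$ be an event determined by the layers before $j$, and let $\Psi\ge0$ be a function of the states from layer $j$ onward. Covered transitions satisfy $P(x'\mid x,a)\le T\mu_j(x')$, so the Markov property gives
$$\mathbb E_h^\pi\big[\mathbf 1_E\,\mathbf 1\{j\text{ covered}\}\,\Psi\big]\le T\,\mathbb P_h^\pi(E)\,\mathbb E_j^\pi\Psi.\tag{1}$$

Let $Y$ be the number of covered layers in $(t,t+L]$. We show that $Y$ is rarely small. Fix $h\le j_0\le t<j_1<\dots<j_m\le t+L$, and consider the event that these are exactly the covered layers in $[j_0,t+L]$. Apply (1) at $j_m,j_{m-1},\dots,j_0$ in turn, each time bounding the streak that follows by Definition 4. The event has probability at most
$$T^{m+1}e^{-\lambda(t-j_0)}e^{-\lambda(L-m)}.$$
Let $z=\lambda e^{-\lambda}/(2T)<1$. Summing over $j_0$ and over subsets of $(t,t+L]$,
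$$\mathbb E_h^\pi\,z^Y\le\frac{T}{1-e^{-\lambda}}\big(e^{-\lambda}+Tz\big)^L\le\frac B2e^{-\lambda L/2}.$$
The last step uses $1/(1-e^{-\lambda})\le1+1/\lambda$ and $1+\lambda/2\le e^{\lambda/2}$. With $\kappa=\lambda/(4\log(1/z))$, Markov's inequality gives
$$\mathbb P_h^\pi(Y<\kappa L)\le\frac B2e^{-\lambda L/4}.$$

On every trajectory,
$$G(x_{t+L})\le\mathbf 1\{Y<\kappa L\}+\frac1{\kappa L}\sum_{j=t+1}^{t+L}\mathbf 1\{j\text{ covered}\}\,G(x_{t+L}).$$
Take expectations and apply (1) to each term of the sum. This proves the lemma with $T/\kappa$ in place of $B^2$. Finally, since $\log y\le y/2$,
$$\frac T\kappa=4T+\frac{4T}\lambda\log\frac{2T}\lambda\le4T+\frac{4T^2}{\lambda^2}\le B^2.\qquad∎$$

Averaging over all covered layers is what makes the factor $B^2$ independent of $L$. A union bound over the position of one covered layer would lose a factor $L$, and would give only $\exp(O(\sqrt{H\log H}))$.

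**Estimation within a block.** Condition on the policy chosen for later blocks, and let $F_k(j,\rho,\pi)$ be the mean of $\widehat F_k(j,\rho,\pi)$. This is the expected reward from layer $t_k$ onward when we start at $\mu_j$, follow $\rho$ before $t_k$, follow $\pi$ on block $k$, and then follow $\widehat\pi$.

Each summand lies in $[0,A^{2L}]$ and has mean at most one, so its variance is at most $A^{2L}$. For $\eta\in(0,1]$, take
$$n=\left\lceil\frac{3A^{2L}}{\eta^2}\log\frac{2H|\Pi|^2}{\delta}\right\rceil.\tag{2}$$
By Bernstein's inequality and a union bound, with probability at least $1-\delta$,
$$|\widehat F_k(j,\rho,\pi)-F_k(j,\rho,\pi)|\le\eta\qquad\text{for all }k,\ j\in W_k,\ \rho,\pi\in\Pi.\tag{3}$$

**Lemma 3 (Error recursion).** *Let $G_k=V^\star-V^{\widehat\pi}$ on $\mathcal X_{t_k}$, and let $e_k=\max_{j\in W_k}\mathbb E_j^{\pi^\star}G_k(x_{t_k})$. On the event (3), $e_K\le4\eta$, and*
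$$e_k\le\Gamma e_{k+1}+Be^{-\lambda L/4}+4\eta\qquad\text{for }k<K.$$

*Proof.* Define
$$D_k=\max_{j\in W_k,\ \rho\in\Pi}\big[\mathbb E_j^\rho V^\star(x_{t_k})-F_k(j,\rho,\pi^\star)\big].$$
Since $\pi^\star$ is optimal from every state, $D_K=0$. For $k<K$, the bracket equals $\mathbb E_j^{\rho\circ\pi^\star}G_{k+1}(x_{t_{k+1}})$, where $\rho\circ\pi^\star$ switches from $\rho$ to $\pi^\star$ at layer $t_k$. The function $G_{k+1}$ takes values in $[0,1]$. Lemma 2 with $t=t_k$ therefore gives
$$D_k\le B^2e_{k+1}+\frac B2e^{-\lambda L/4}.\tag{4}$$

We have $F_k(j,\rho,\rho)\le\mathbb E_j^\rho V^\star(x_{t_k})$. So the objective in step 3 is at most $D_k+2\eta$ at $\pi^\star$, and hence also at $\pi^{(k)}$. Taking $\rho=\pi^\star$ in that objective and using (3) again,
$$F_k(j,\pi^\star,\pi^\star)-F_k(j,\pi^\star,\pi^{(k)})\le D_k+4\eta\qquad\text{for all }j\in W_k.$$
By the definition of $D_k$, it follows that
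$$\mathbb E_j^{\pi^\star}G_k(x_{t_k})=\mathbb E_j^{\pi^\star}V^\star(x_{t_k})-F_k(j,\pi^\star,\pi^{(k)})\le2D_k+4\eta.$$
Combine this with (4). ∎

**Choice of parameters.** Since $W_1=\{1\}$, the suboptimality of $\widehat\pi$ is $e_1$. Unrolling Lemma 3 and using $\Gamma-1\ge\max\{B,4\}$ gives
$$e_1\le\Gamma^K\big(e^{-\lambda L/4}+\eta\big).$$
Set
$$L=\left\lceil2\sqrt{\frac{H\log\Gamma}\lambda}+\frac4\lambda\log\frac{2\Gamma}\varepsilon\right\rceil,\qquad\eta=\frac{\varepsilon}{2\Gamma^K}.$$
Then
$$K\log\Gamma\le\log\Gamma+\tfrac12\sqrt{H\lambda\log\Gamma}\le\frac{\lambda L}4-\log\frac2\varepsilon,$$
so $e_1\le\varepsilon$. Substituting $L$ and $\eta$ into (2) bounds $Hn$ as claimed. This proves Theorem 5. ∎

**Upper bounds in Theorems 1–3.** With $L=H$ there is a single block, and $e_1\le4\eta$ holds without any coverage assumption. Hence $\log\mathsf N=O(H)$ always.

For $\lambda\le1$, put $\Lambda=\log\Gamma/\lambda\ge1$. Theorem 5 gives $\log\mathsf N=O(\sqrt{H\Lambda}+\Lambda)$. Together, the two bounds yield
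$$\log\mathsf N=O\big(\min\{H,\sqrt{H\Lambda}\}\big).$$
Lemma 1 supplies the value of $\Lambda$ in each case:

- If $f(t)/t^2\to\infty$, part (a) with $\lambda=1$ gives $\Lambda=O_{f,C}(1)$.
- If $\Delta>0$, part (b) with $\lambda=1$ gives $\Lambda=O(\log(eC)/\Delta)$.
- Under overlap $\beta\le1/8$, part (c) gives $\Lambda=O(\log(1/\beta)/\beta)$.

## 3 Lower Bounds under Moments and Overlap

We analyze one family of instances with adjustable reset masses. We then choose the masses for each theorem.

**The construction.** Fix $L\ge1$ and $K\ge2$ with $KL<H$. For $k\in[K]$ and $\ell\in[L]$, layer $h=(k-1)L+\ell$ is position $\ell$ of block $k$. The actions are $\{0,1\}$, the class $\Pi$ consists of all $2^H$ open-loop policies, and $\theta\in\{0,1\}^H$ is a hidden key. Action $\theta_h$ is called *correct* at layer $h$.

Layer 1 has a single latent state, which is *real*. A layer $h\ge2$ has the following latent states:

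- a *real* state of mass $m_h^{\mathsf R}\le1/4$, if $h\le KL$;
- a *decoy* state of mass $m_h^{\mathsf D}\le1/4$, if $h\le(K-1)L$;
- a sink called *one*, of mass $1/4$;
- a sink called *zero*, which has the remaining mass, at least $1/4$.

All masses are positive rationals. We also choose prizes $1=v_1\ge\dots\ge v_K>0$ and a survival probability $\sigma\in(0,1]$, subject to
$$m_h^{\mathsf R}v_k=m_h^{\mathsf D}v_{k+1}\quad\text{for $h\ge2$ in block $k<K$},\qquad\qquad v_K\le\sigma^L.\tag{5}$$

To *cash* $v$ means to move to the one sink with probability $v$, and to the zero sink otherwise. Sinks persist under both actions. The only reward is $1$, paid at the one sink of layer $H$. At position $\ell$ of block $k$, the other transitions are as follows.

- **Real state.** A wrong action leads to the zero sink. For $\ell<L$, the correct action leads to the next real state. For $\ell=L$, it cashes $v_k$ if $k<K$, and $v_K\sigma^{-L}$ if $k=K$.
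- **Decoy state.** A wrong action cashes $v_{k+1}$. The correct action leads to the next decoy state if $\ell<L$, and to the first real state of block $k+1$ if $\ell=L$.
- **Leak.** Every move into a real state of block $K$ succeeds only with probability $\sigma$. Otherwise it ends in the zero sink.

A path from a decoy through block $K$ faces exactly $L$ leaks. Correct play from any decoy in block $k$ is therefore worth $v_{k+1}$, the same as a wrong action. At a real state, a wrong action is worth zero. So the open-loop policy $\theta$ is optimal from every state, and its value from layer 1 is $1$.

The learner does not see the latent states. The set $\mathcal X_1$ is a singleton. For $h\ge2$, let $|\mathcal X_h|=Z$ and let $\mu_h$ be uniform. A hidden decoder $\phi$ partitions $\mathcal X_h$ into cells, with $Zm(s)$ observations for a latent state $s$ of mass $m(s)$. Entering $s$ emits a uniform element of its cell. Thus $w$ is the latent transition probability divided by the mass of the target, and all coverage coefficients can be computed on the latent chain.

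We will always take $m_h^{\mathsf R}=1/4$ for $h\ge2$ in block 1. Only these states and the sinks are reachable from layer 1, so $C_{\mathsf{all}}\le4$.

**What can the resets reveal?** A trajectory is informative only if it guesses a whole block of the key, or starts at a real state of the last block and wins its prize.

**Lemma 4.** *Let*
$$\xi=\max\Big\{2^{-L},\ \max_{h\text{ in block }K}m_h^{\mathsf R}v_K\sigma^{-L}\Big\}.$$
*For a suitable finite $Z$, every learner that finds a $1/8$-optimal policy with probability $2/3$ for all $(\theta,\phi)$ uses at least $1/(4\xi)-1$ trajectories.*

*Proof.* Draw $\theta$ and $\phi$ uniformly and independently. Suppose the learner uses $n\le1/\xi$ trajectories. Append one more, in which its output is run from layer 1. The expected reward of this last trajectory is $\mathbb E V^{\widehat\pi}$.

*Step 1: the reward law.* Fix a starting layer $h$ and an action sequence $\mathbf a$. We claim that the probability of reward $1$ has the form
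$$b_h+\zeta(h,\mathbf a,\theta),\qquad\text{with }\ \zeta\ge0,\quad\mathbb E_\theta\,\zeta(h,\mathbf a,\theta)\le\xi,\quad b_1=0,\tag{6}$$
where $b_h$ depends on neither $\mathbf a$ nor $\theta$.

For $h=1$, the probability is the indicator that $\mathbf a$ matches $\theta$ on block 1. For $h\ge2$ in block $k<K$, let $I$ indicate a match from layer $h$ to the end of block $k$, and let $J$ indicate a match on all of block $k+1$. By (5), the probability is
$$\frac14+m_h^{\mathsf R}v_kI+m_h^{\mathsf D}v_{k+1}(1-I+IJ)=\frac14+m_h^{\mathsf R}v_k+m_h^{\mathsf R}v_k\,IJ,$$
and $\mathbb E_\theta J=2^{-L}$. For $h$ in block $K$, it lies between $1/4$ and $1/4+m_h^{\mathsf R}v_K\sigma^{-L}$. For $h>KL$, it equals $1/4$. This proves (6).

*Step 2: removing the observations.* Let $m_{\min}$ be the smallest mass. Choose $Z\ge H/(m_{\min}\xi^2)$ so that all cell sizes are integers.

Condition on $\theta$ and on the entire past, including latent states. The decoder is then uniform among those consistent with the observations emitted so far. The next observation at a layer $h\ge2$ repeats an earlier one with probability at most $n/(Zm_{\min})$. Otherwise, by symmetry, it is uniform over the unseen elements of $\mathcal X_h$. A uniform draw from $\mathcal X_h$ has the same two properties, so the two laws are within $n/(Zm_{\min})$ in total variation.

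We can therefore couple the interaction with a *blind* one, in which all observations are independent and uniform. The coupling fails with probability at most
$$\frac{Hn(n+1)}{Zm_{\min}}\le(n+1)\xi.$$

*Step 3: removing the key.* In the blind interaction, draw all observations and all of the learner's coins in advance. Rewards arrive only at the end of a trajectory. So the starting layer $h_i$ and the actions $\mathbf a_i$ of trajectory $i$ are determined by these draws and the earlier rewards. With independent uniform $\omega_i\in(0,1)$, we may generate its reward as
$$\mathbf 1\{\omega_i\le b_{h_i}+\zeta(h_i,\mathbf a_i,\theta)\}.$$

Compare this with the *null* interaction, whose rewards are $\mathbf 1\{\omega_i\le b_{h_i}\}$. The two agree unless $\omega_i\in(b_{h_i},b_{h_i}+\zeta(h_i,\mathbf a_i,\theta)]$ for some $i$, where $(h_i,\mathbf a_i)$ are the choices made in the null interaction. Those choices are independent of $(\theta,\omega_i)$. By (6), the two interactions disagree with probability at most $(n+1)\xi$.

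The last null reward is zero, because $b_1=0$. Hence $\mathbb EV^{\widehat\pi}\le2(n+1)\xi$. A successful learner has $\mathbb EV^{\widehat\pi}\ge\frac23\cdot\frac78>\frac12$, which proves the lemma. ∎

**Lower bound in Theorem 2.** A deterministic move between two states of mass about $m$ contributes only about $m^{-\Delta}$ to $C_{p,q}$. We can therefore shrink the real track gradually to mass $2^{-\Theta(1/\Delta)}$. By (5), the prizes then fall by a comparable factor in each block.

Let $\bar\Delta=\max\{\Delta,1/H\}$, and set
$$L=\Big\lfloor\tfrac18\sqrt{H/\bar\Delta}\Big\rfloor,\qquad g=\min\{L,\lfloor1/\bar\Delta\rfloor\},\qquad K=3+\lceil L/g\rceil,\qquad\sigma=1.$$
If $g=L$, then $KL=4L\le H/2$. Otherwise $g\ge1/(2\bar\Delta)$, and $KL\le4L+L^2/g\le H/2+H/32$. In both cases $KL<H$.

With $u_\ell=2^{-2-\lfloor\ell g/L\rfloor}$, use the following masses at position $\ell$.

| Block | $m^{\mathsf R}$ | $m^{\mathsf D}$ (for $k<K$) | Prize $v_k$ |
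|---|---|---|---|
| $k=1$ | $1/4$ | $1/4$ | $1$ |
| $k=2$ | $u_\ell$ | $u_\ell$ | $1$ |
| $k\ge3$ | $2^{-g}u_\ell$ | $u_\ell$ | $2^{-g(k-3)}$ |

Then (5) holds and $v_K\le2^{-L}$, so $\xi=2^{-L}$.

It remains to bound $C_{p,q}$. Transitions from layer 1 and transitions into sinks have $w\le4$. At each other layer there are at most two further latent transitions, one from the real state and one from the decoy. Each goes from a state of some mass $m$ to a state of mass $m'\ge m/2$. This holds inside a block because $g\le L$, and at block boundaries because $u_1\ge1/8$ and $u_L=2^{-g}/4$.

The mixed norm of one such piece of $w$ is
$$m^{1/q}(m')^{1/p-1}\le2(m')^{-\Delta}\le32.$$
The last inequality is immediate for $\Delta\le0$. For $\Delta>0$, it follows from $m'\ge2^{-4g}$ and $g\Delta\le1$. By the triangle inequality, $C_{p,q}\le4+2\cdot32=68$. Lemma 4 gives $\mathsf N\ge2^{L-2}-1$, as required. ∎

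**Lower bounds in Theorem 1.** The family just constructed for $p=q=\infty$ has $w\le68$, so $C_f\le\sup_{[0,68]}f$. It requires $\exp(\Omega(\sqrt H))$ trajectories.

If $f(t)=O(t^2)$, local boundedness gives $f(t)\le c_f(1+t^2)$ for all $t$. The family for $p=q=2$ then has $C_f\le c_f(1+68^2)$. It requires $\exp(\Omega(H))$ trajectories. ∎

**Lower bound in Theorem 3.** Here the recursion can stop early. Once the prize falls below $(1-\beta)^L$, the last lock can meet the overlap requirement by leaking, and it needs almost no reset mass.

Set $\sigma=1-\beta$ and
$$g=\Big\lfloor\log_2\frac1{4\beta}\Big\rfloor,\qquad L=\Big\lfloor\tfrac16\min\big\{H,\sqrt{Hg/\beta}\big\}\Big\rfloor,\qquad K=2+\Big\lceil\frac{2\beta L}g\Big\rceil.$$
Since $\beta\le1/8$, we have $g\ge\max\{1,\frac14\log_2(1/\beta)\}$. Also $KL\le3L+2\beta L^2/g\le H/2+H/18<H$.

Give every decoy mass $1/4$. Give the real states mass $1/4$ in block 1, mass $2^{-g-2}\ge\beta$ in blocks $2,\dots,K-1$, and mass $2^{-L-2}$ in block $K$. Let $v_1=1$ and $v_k=2^{-g(k-2)}$ for $k\ge2$. Then $v_K\le4^{-\beta L}\le(1-\beta)^L$, so (5) holds and $\xi=2^{-L}$.

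Every transition puts probability at least $\beta$ on some latent state of mass at least $\beta$. Indeed, it is either supported on the two sinks, or moves deterministically to a state of mass at least $\beta$, or leaks probability $\beta$ to the zero sink. So the resets have overlap $\beta$, and Lemma 4 gives $\mathsf N\ge2^{L-2}-1$. ∎

## 4 Lower Bound for BlockPSDP

We prove Proposition 4. BlockPSDP [Li26] processes $K=H/L$ blocks backward. For block $k$, it draws $n$ rollouts from $\mu_{t_k}$, acting uniformly in the block and following the learned policy afterward. It selects the policy whose matching rollouts have the largest total reward.

**The construction.** Let $\Pi$ consist of the all-zeros and all-ones policies, with actions labeled so that ties favor all-zeros. Put $n'=n2^{-L}$. A *real* state pays a reward equal to the action taken, and then moves to a rewardless sink.

If $K=1$, make the initial state real. With probability at least $1-n'\ge0.9$, no rollout matches all-ones, and all-zeros is returned. So assume $K\ge2$.

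Let $D=D(p)\ge1$ be a large constant. Define $m_2=1/4$ and $m_{k+1}=m_k^{p/(p-1)}$, and let $k^\star\ge2$ be the first index with $m_{k^\star}n'<D$. The masses decrease doubly exponentially, so $k^\star=O_p(\log H)$. We claim that $k^\star\le K$ when $c$ is small. Otherwise $L=\Omega_p(H/\log H)$, which forces $n'<1$ and hence $k^\star=2\le K$, a contradiction.

For $2\le k<k^\star$, layer $t_k$ has a real state of mass $m_k$ and a decoy of mass $1/2$. Layer $t_{k^\star}$ has a real state of mass $m_{k^\star}/(100D)$ and no decoy. The dynamics are as follows.

- At the decoy of block $k$, action $0$ pays $\mathrm{Ber}(4m_k)$ and moves to the sink.
- At the same decoy, action $1$ crosses the block through waiting states of mass $1/2$, where actions have no effect. It then enters the next real state with probability $4m_k$, and the sink otherwise.
- The initial state leads, through waiting states, to the real state of block 2 with probability one.

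The sink takes the remaining mass in each layer $h\ge2$, which is at least $1/4$. The all-ones policy is optimal from every state and has value $1$. Since $m_k^p\,m_{k+1}^{1-p}=1$, the coefficient $C_{p,\infty}$ is bounded in terms of $p$ and $D$.

**How does the error spread?** In block $k^\star$, with probability at least $0.99$, no rollout both starts at the real state and matches all-ones. All-zeros then wins the tie.

Now let $2\le k<k^\star$, and suppose all-zeros was chosen in block $k+1$. In block $k$, the total rewards of all-ones and all-zeros are binomial, with means $m_kn'$ and $2m_kn'$ respectively. By Chernoff bounds, all-zeros wins except with probability $2e^{-m_kn'/16}$.

The numbers $m_kn'$ for $k<k^\star$ are at least $D$, and they grow at least geometrically as $k$ decreases. For large $D$, the failure probabilities therefore sum to at most $0.01$. With probability at least $0.98$, the returned policy plays $0$ at the real state of block 2, and its value is zero. ∎
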